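\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\O}{\mathrm O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nuc}[1]{\lVert #1\rVert_{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\rinit}{r_{\mathrm{init}}}

\title{A Parameter-Free Quasi-Newton Method with Optimal Complexity\\
for Every Modulus of Continuity of the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

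\begin{abstract}
We present a quasi-Newton method for nonconvex optimization in $\R^d$ that takes no problem-dependent input. If the gradient is $L$-Lipschitz, the Hessian is $M$-Lipschitz, and the initial gap is $\Delta$, then for small $\eps$ it reaches an $\eps$-stationary point after
$\O(\min\{d+d^{1/3}M^{1/2}\Delta\eps^{-3/2},\ L^{1/2}M^{1/4}\Delta\eps^{-7/4}\})$
function and gradient evaluations. This improves Marumo's parameter-free bound $\O(d^{1/4}\eps^{-13/8})$ and removes its loss in the dependence on $L$, $M$, and $\Delta$. The same method adapts to every concave modulus of continuity of the Hessian. For $\nu$-H\"older Hessians it needs $\O(d+d^{\nu/(2+\nu)}\eps^{-(2+\nu)/(1+\nu)})$ evaluations, a rate that for $\nu<1$ appears to be new even among tuned methods. For every modulus we also prove a matching lower bound. It applies to all deterministic first-order methods, including those that know the parameters, once $d$ is at least of order $\log^2(1/\eps)$.
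\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
  \min_{x\in\R^d}\ f(x),
\]
in which $f$ is twice continuously differentiable and possibly nonconvex. We are given a point $\xinit$ with $\Delta\coloneqq f(\xinit)-\inf f<\infty$. Using only values and gradients of $f$, we seek an $\eps$-stationary point, that is, an $x$ with $\norm{\nabla f(x)}\le\eps$. We impose a single smoothness condition.

\begin{assumption}\label{asm}
There is a concave nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$ such that
$\op{\nabla^2f(x)-\nabla^2f(y)}\le\omega(\norm{x-y})$ for all $x\ne y$.
\end{assumption}

The modulus $\omega(h)=Mh^\nu$ describes H\"older continuous Hessians. The modulus $\omega(h)=\min\{Mh,2L\}$ covers the most studied case, that of an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian.

In the latter case, accelerated gradient methods need $\O(\eps^{-7/4})$ evaluations \cite{li,mt24}, and the quasi-Newton method of Jiang et al.~\cite{jiang} needs $\O(d^{1/4}\eps^{-13/8})$. Marumo~\cite{marumo} attained the second bound with a \emph{parameter-free} method, which knows none of $L$, $M$, $\Delta$, and $\eps$. The leading term of his bound is
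\begin{equation}\label{eq:marumo}
  d^{1/4}\Big(\frac{\Delta+L^2+1}{M\eps}+\frac{M^3}{\eps}\Big)^{13/8},
\end{equation}
and he left the improvement of its dependence on $L$, $M$, and $\Delta$ as future work. Methods tuned to the problem are faster: they need $\O(d+d^{1/3}\eps^{-3/2})$ evaluations \cite{chen,mp}. Their step sizes use $M$, and they renew the Hessian approximation on a schedule designed for Lipschitz Hessians.

We give one method that needs no tuning and is optimal for every modulus.
\begin{itemize}
\item Its inputs are $\xinit$ and an arbitrary initial radius, which affects the complexity only through a logarithm.
\item For Lipschitz gradients and Hessians and small $\eps$, its complexity is
\begin{equation}\label{eq:lip}
  \O\Big(\min\Big\{d+\frac{d^{1/3}M^{1/2}\Delta}{\eps^{3/2}},\ \frac{L^{1/2}M^{1/4}\Delta}{\eps^{7/4}}\Big\}\Big)
\end{equation}
with an absolute constant. This improves the rate in \eqref{eq:marumo} and settles the question about $L$, $M$, and $\Delta$. The first bound does not need a Lipschitz gradient.
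\item It adapts to every $\omega$ (Theorem~\ref{thm:upper}). For $\nu$-H\"older Hessians, the dimension factor drops from $d^{1/3}$ to $d^{\nu/(2+\nu)}$ (Corollary~\ref{cor}).
\item For every $\omega$, no deterministic first-order method has a better worst-case rate, unless the dimension is below a squared logarithm of the complexity (Theorem~\ref{thm:lower}).
\end{itemize}

The main ingredient is a paired form of the Powell-symmetric-Broyden (PSB) update \cite{powell}. When the model mispredicts a gradient, we apply PSB once along the step and once more along the prediction error. The pair reduces the nuclear-norm distance to \emph{every} matrix close enough to the local Hessian. The scale at which the Hessian should be tracked can therefore be chosen in the analysis, and the algorithm never needs to know it.

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm, and $\op\cdot$ and $\nuc\cdot$ for the operator and nuclear norms. The symbol $\mathbb S^d$ stands for the symmetric $d\times d$ matrices, and $\Pi$ for the projection onto the unit ball. In all formal statements and proofs, $\O$ and $\Omega$ hide absolute constants only. Concavity and positivity of $\omega$ imply
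\begin{equation}\label{eq:concave}
  \omega(ch)\le c\,\omega(h)\qquad(c\ge1,\ h>0).
\end{equation}

\section{Related work}
We describe the closest results and the origin of the tools we use.

\paragraph{Complexity bounds of first-order methods.}
For Lipschitz gradients and Hessians, Carmon et al.~\cite{guilty} obtained the rate $\eps^{-7/4}$ up to a logarithm, which Li and Lin~\cite{li} removed. Reusing finite-difference Hessians gives the rate $\sqrt d\,\eps^{-3/2}$ \cite{dg}. Adil et al.~\cite{adil} reduced this to $d+d^{1/3}\eps^{-3/2}$ up to logarithms. Chen et al.~\cite{chen} removed those logarithms, counting a Hessian as $d$ gradients. Mokhtari and Patitucci~\cite{mp} proved $\O(\min\{d^{1/3}\eps^{-3/2},\eps^{-7/4}\})$ with gradients alone, selecting the branch in advance from known constants. They also exploit known sparsity, which we do not. Thus the exponents in \eqref{eq:lip} were known for tuned methods. We are not aware of an earlier bound with the factor $d^{\nu/(2+\nu)}$ for $\nu<1$, or of its analogue for general moduli.

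\paragraph{Update rules of Hessian approximations.}
The analyses in \cite{jiang,marumo} use Frobenius-norm potentials and control the sum of \emph{squared} relative residuals. We control the sum of the residuals themselves. In the convex setting, the benefit of such first-moment control is pointed out in \cite{mp}, where it comes from cyclic coordinate probes and the known constant $M$. Learning only from rejected trial steps is an idea of Jiang et al.~\cite{qnpe}.

\paragraph{Parameter-free algorithms.}
Marumo and Takeda obtained the dimension-free term of \eqref{eq:lip} without known constants \cite{mt24}, and extended it to unknown H\"older exponents \cite{mt25}. Corollary~\ref{cor} recovers these rates. The method of \cite{dg} estimates $M$ adaptively and has the factor $\sqrt d$. Our outer loop uses the usual trust-region rule for the radius \cite{cgt}. Its analysis uses the alternative between decreasing $f$ and shrinking the gradient, familiar from regularized Newton methods \cite{mish}.

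\paragraph{Lower bounds.}
For Lipschitz Hessians, both rates in \eqref{eq:lip} are known to be sharp. The bound $\Omega(\eps^{-7/4})$ in high dimension is due to Zhou~\cite{zhou}, with a randomized version in \cite{zhang}. Wu et al.~\cite{wu} proved $\Omega(d^{1/3}\eps^{-3/2})$ for randomized methods when the Hessian norm is unrestricted and $d$ is at least logarithmic. Our lower bound treats an arbitrary modulus, for deterministic methods. Its proof is self-contained but borrows three ideas: resisting rotations \cite{carmonlb}, chains of blocks \cite{zhou}, and the reuse of coordinates through a hierarchy of hidden balls \cite{wu}.

\section{Proposed algorithm}
Algorithm~\ref{alg} has two loops. The outer loop keeps a point $x$, a radius $r$, and the smallest gradient norm $G$ recorded so far. The inner loop moves a point $p$ away from $x$, at speed at most one, for a time $\tau\in[r,2r)$. We call each inner iteration a \emph{trial}. An accepted trial advances $p$, and a rejected trial improves the Hessian approximation $B$. The matrix $B$ is never reset.

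\begin{algorithm}[t]
\caption{Parameter-free quasi-Newton method with paired PSB updates}\label{alg}
\begin{algorithmic}[1]
\Require $\xinit\in\R^d$ with $\nabla f(\xinit)\neq0$, and any $\rinit>0$
\State $x\gets\xinit$, \ $B\gets O$, \ $G\gets\norm{\nabla f(x)}$, \ $r\gets\rinit$
\State Halve $r$ until $f(x-r\nabla f(x)/G)\le f(x)-Gr/2$ \label{line:init}
\For{$t=0,1,\dots$}
  \State $\lambda\gets Gr/4$, \ $p\gets x$, \ $v\gets0$, \ $a\gets r$, \ $\tau\gets0$
  \While{$\tau<r$}
    \State $z\gets p+\frac a2v$, and find $s$ satisfying \eqref{eq:inexact}
    \State $w\gets p+\frac a2s$, \ $e\gets\nabla f(w)-\nabla f(z)-B(w-z)$
    \If{$\norm e\le\lambda a^{-2}\norm{w-z}$} \Comment{accepted trial}
      \State $p\gets p+as$, \ $v\gets\Pi(v-\frac a\lambda\nabla f(w))$, \ $\tau\gets\tau+a$, \ $a\gets2a$
    \Else \Comment{rejected trial}
      \State Update $B$ by \eqref{eq:psb}, and set $a\gets a/2$
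    \EndIf
  \EndWhile
  \State $\bar x\gets\frac1\tau\sum_ia_iw_i$, summing over the accepted trials of this outer iteration
  \If{$f(p)\le f(x)-\lambda$}
    \State $x\gets p$, \ $r\gets2r$ \Comment{successful outer iteration}
  \Else
    \State $r\gets r/2$
  \EndIf
  \State $G\gets\min\{G,\norm{\nabla f(\bar x)}\}$, and return $\bar x$ if its gradient is small enough
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Update rule for the iterate}
The inner loop discretizes the dynamics $\dot p=v$, $\lambda\dot v=-\nabla f(p)$ under the speed limit $\norm v\le1$. It is a version of the online-to-nonconvex conversion \cite{cutkosky} with matrix-based gradient predictions \cite{jiang,chen}. We let the time step $a$ vary and govern it by a relative-error test of the kind introduced in \cite{ss}.

The direction $s$ comes from the subproblem
\begin{equation}\label{eq:sub}
  \min_{\norm s\le1}\Big\{m(s)\coloneqq\ip{\nabla f(z)}{s}+\frac a4\ip{B(s-v)}{s-v}+\frac\lambda{2a}\norm{s-v}^2\Big\}.
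\end{equation}
We only require that, for some $\theta\ge0$,
\begin{equation}\label{eq:inexact}
  \norm s\le1,\qquad\theta(1-\norm s)=0,\qquad\norm{\nabla m(s)+\theta s}\le\frac\lambda{2a}\norm{s-v}.
\end{equation}
An accepted trial then satisfies an inequality in which $B$ does not appear.

\begin{lemma}\label{lem:accept}
Consider an accepted trial, and let $v^+=\Pi(v-\frac a\lambda\nabla f(w))$. For all $u$ with $\norm u\le1$,
\[
  a\ip{\nabla f(w)}{s-u}\le\frac\lambda2\big(\norm{v-u}^2-\norm{v^+-u}^2\big).
\]
\end{lemma}
This is a standard extragradient computation, given in Appendix~\ref{app:accept}.

\subsection{Update rule for $B$}
In a rejected trial, $h\coloneqq\norm{w-z}$ satisfies $0<h\le a$. Put $W\coloneqq\operatorname{span}\{w-z,e\}$. There is one exception: at the $d$th rejection of the entire run, put $W\coloneqq\R^d$. Extend $q_1\coloneqq(w-z)/h$ to an orthonormal basis $q_1,\dots,q_k$ of $W$. For $i=1,\dots,k$ in turn, set
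\begin{equation}\label{eq:psb}
  y_i\coloneqq\frac{\nabla f(z+hq_i)-\nabla f(z)}h,\qquad B\gets B+\mathcal U_{q_i}(y_i-Bq_i),
\end{equation}
where $\mathcal U_q(y)\coloneqq yq^\top+qy^\top-\ip yq\,qq^\top$ is the PSB correction. Since $y_1$ is already known, this costs $k-1$ further gradients. We have $k\le2$ except at the $d$th rejection, whose purpose is to erase the error of the initial matrix.

\begin{lemma}\label{lem:psb}
Let $B$ and $B^+$ be the matrices before and after \eqref{eq:psb}, and let $\rho\coloneqq\norm e/h$. Suppose that $A\in\mathbb S^d$ satisfies $\op{\nabla^2f(y)-A}\le\delta$ whenever $\norm{y-z}\le h$. Then
\begin{equation}\label{eq:potential}
  \rho\le\nuc{A-B}-\nuc{A-B^+}+(2k+1)\delta.
\end{equation}
If $W=\R^d$, then also $\nuc{A-B^+}\le2d\delta$.
\end{lemma}
\begin{proof}
Since $y_i=\int_0^1\nabla^2f(z+\xi hq_i)q_i\,\mathrm d\xi$, we have $\norm{y_i-Aq_i}\le\delta$. The $i$th correction changes the error $X=A-B$ into
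\[
  (I-q_iq_i^\top)X(I-q_iq_i^\top)-\mathcal U_{q_i}(y_i-Aq_i).
\]
For a unit vector $q$ we have $\mathcal U_q(y)=\tilde yq^\top+q\tilde y^\top$ with $\tilde y=y-\frac12\ip yqq$, so $\nuc{\mathcal U_q(y)}\le2\norm y$. Let $Q$ be the orthogonal projector onto $W$, let $P=I-Q$, and let $X$ now denote the error before the first correction. The $q_i$ are orthonormal, and multiplication by a projector does not increase the nuclear norm. Hence
\[
  \nuc{A-B^+}\le\nuc{PXP}+2k\delta.
\]
If $W=\R^d$, then $P=O$ and the last claim follows.

The matrix $P-Q$ is orthogonal, and $PXP+QXQ=\frac12\big(X+(P-Q)X(P-Q)\big)$. This gives the classical pinching inequality $\nuc{PXP}+\nuc{QXQ}\le\nuc X$. Finally, $Xq_1=e/h-(y_1-Aq_1)$, and both $q_1$ and $e$ lie in $W$. Therefore $\nuc{QXQ}\ge\norm{QXq_1}\ge\rho-\delta$. The three estimates together prove \eqref{eq:potential}.
\end{proof}

The last step explains the second probe. For $W=\operatorname{span}\{q_1\}$ we would have $\nuc{QXQ}=|\ip{Xq_1}{q_1}|$, which can vanish even when $\rho$ is large.

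\subsection{Solving the subproblem}
Problem \eqref{eq:sub} is a trust-region subproblem \cite{cgt}, and solving it involves no oracle calls. Any KKT point satisfies \eqref{eq:inexact}. So does any KKT point of the problem in which $B$ is replaced by $\hat B\in\mathbb S^d$ with $\op{\hat B-B}\le\lambda/a^2$. An approximate eigendecomposition of $B$ is therefore enough.

\subsection{Comparison with \cite{marumo} and \cite{mp}}
Table~\ref{tab} compares Algorithm~\ref{alg} with the closest parameter-free method and the closest tuned method. The method of \cite{marumo} avoids acceptance tests and lets its parameters follow prescribed powers of the iteration count. The mismatch between these parameters and the true constants appears polynomially in \eqref{eq:marumo}. Our two tests involve only observed quantities, so a poor radius or time step is corrected geometrically. The method of \cite{mp} bounds the model error in advance, using $M$. We never bound $\op{B-\nabla^2f(x)}$. We bound only the sum of the errors that the trials encounter.

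\begin{table}[t]
\centering\small
\caption{Comparison of three quasi-Newton methods.}\label{tab}
\begin{tabular}{@{}l|lll@{}}\toprule
 & \cite{marumo} & \cite{mp} & Algorithm~\ref{alg}\\\midrule
$B$ update & Scaled PSB & Cyclic probes & Paired PSB\\
Hessian class & Lipschitz & Lipschitz & Any concave modulus\\
Leading term, Lipschitz case & $d^{1/4}\eps^{-13/8}$ & $\min\{d^{1/3}\eps^{-3/2},\eps^{-7/4}\}$ & $\min\{d^{1/3}\eps^{-3/2},\eps^{-7/4}\}$\\
Uses problem constants & No & Yes & No\\\bottomrule
\end{tabular}
\end{table}

\section{Complexity analysis}
Assumption~\ref{asm} is in force throughout this section. Fix $\eps>0$. Define $r_\eps>0$ and $\kappa>0$ by
\begin{equation}\label{eq:scales}
  r_\eps\,\omega(r_\eps)=\eps,\qquad\kappa^2\omega(r_\eps)=\omega(d\,r_\eps/\kappa).
\end{equation}
By continuity and monotonicity, both equations have unique solutions, and \eqref{eq:concave} gives $1\le\kappa\le d^{1/3}$. Set
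\begin{equation}\label{eq:N}
  \mu\coloneqq\omega(r_\eps),\qquad\ell\coloneqq\frac{d\,r_\eps}\kappa,\qquad N\coloneqq\frac\Delta{\eps r_\eps},
\end{equation}
so that $\omega(\ell)=\kappa^2\mu$. Informally, $N$ is the number of outer iterations, $\kappa$ is their average cost, and $\ell$ is the distance over which a Hessian remains useful. With $L_0\coloneqq\op{\nabla^2f(\xinit)}$, we also set
\[
  \Lambda\coloneqq1+\Big|\log_2\frac{\rinit}{r_\eps}\Big|+\log_2\Big(1+\frac{L_0}\mu\Big),\qquad\tilde N\coloneqq N+\Lambda.
\]
None of these quantities is used by the algorithm.

\subsection{Analysis of a single outer iteration}
Our aim here is to show that an outer iteration with a small radius always makes progress.

\begin{lemma}\label{lem:dichotomy}
If a completed outer iteration starts with $r\omega(r)\le G/40$, then it is successful or $\norm{\nabla f(\bar x)}\le G/2$.
\end{lemma}

We first record how the time step behaves.

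\begin{lemma}\label{lem:steps}
In an outer iteration with radius $r$, every trial has $a\le r$. At every moment of that iteration, we have $\tau<2r$, the accepted trials outnumber the rejected ones by at most one, and the time steps of the rejected trials sum to at most $4r$.
\end{lemma}
\begin{proof}
After $i$ acceptances and $j$ rejections, $a=2^{i-j}r$. Accepting a trial with $a=r$ ends the loop. Hence every trial starts with $a\le r$, $i\le j$, and $\tau<r$, which gives all claims but the last. Let $\Sigma$ be the sum of the rejected time steps. The identity $a=r+\tau-\Sigma/2$ is preserved by both kinds of trial. Right after a rejection we have $a>0$ and $\tau<r$, so $\Sigma<4r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Index the accepted trials by $i$, and let $\bar g\coloneqq\frac1\tau\sum_ia_i\nabla f(w_i)$. The vector $v$ starts at $0$ and changes only in accepted trials. Summing Lemma~\ref{lem:accept} for a unit vector $u$ with $\ip{\bar g}u=-\norm{\bar g}$ gives
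\begin{equation}\label{eq:regret}
  \sum_ia_i\ip{\nabla f(w_i)}{s_i}\le\frac\lambda2-\tau\norm{\bar g}.
\end{equation}
Assumption~\ref{asm} implies
\begin{equation}\label{eq:taylor}
  \norm{\nabla f(y')-\nabla f(y)-\nabla^2f(y)(y'-y)}\le h\,\omega(h)\quad\text{if }\norm{y'-y}\le h.
\end{equation}
Trial $i$ changes $f(p)$ by $\int_{-1/2}^{1/2}\ip{\nabla f(w_i+\xi a_is_i)}{a_is_i}\,\mathrm d\xi$. Expand the gradient around $w_i$. The linear term integrates to zero, so by \eqref{eq:taylor} the change is at most $a_i\ip{\nabla f(w_i)}{s_i}+a_ir\omega(r)$.

The points $w_i$ lie on a path of length less than $2r$, so $\norm{w_i-\bar x}\le2r$. Expand each $\nabla f(w_i)$ around $\bar x$. The linear terms average to zero, so $\norm{\bar g-\nabla f(\bar x)}\le2r\omega(2r)\le4r\omega(r)$. Combining both estimates with \eqref{eq:regret}, we obtain
\[
  f(p)-f(x)\le\frac\lambda2-\tau\big(\norm{\nabla f(\bar x)}-5r\omega(r)\big).
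\]
If $\norm{\nabla f(\bar x)}>G/2$, the right-hand side is at most $Gr/8-3Gr/8=-\lambda$, because $\tau\ge r$.
\end{proof}

\subsection{General bounds on the iteration counts}\label{sec:counts}
Let $r_t$ and $G_t$ be the values of $r$ and $G$ at the start of outer iteration $t$. In this subsection we consider any finite initial part of the run that consists of outer iterations $t=0,\dots,T-1$ with $G_t>\eps$. The last of them may be unfinished. Put $R\coloneqq\sum_{t<T}r_t$.

\begin{lemma}\label{lem:outer}
We have $R\le16Nr_\eps$ and $T=\O(\tilde N)$. Line~\ref{line:init} uses $\O(\Lambda)$ function values.
\end{lemma}
\begin{proof}
Let $b\coloneqq1+L_0/\mu$. For $0<r\le r_\eps$, Taylor's theorem gives
\[
  -\Delta\le f\big(\xinit-r\nabla f(\xinit)/G_0\big)-f(\xinit)\le-G_0r+\tfrac12\mu br^2.
\]
Taking $r=r_\eps$ shows that $G_0/\eps\le N+b/2\le(1+N)b$, so $\log_2(G_0/\eps)=\O(\tilde N)$. The display also shows that the test in Line~\ref{line:init} holds for all $r\le r_\eps/b$. Thus $r_0\ge\min\{\rinit,r_\eps/(2b)\}$. It follows that Line~\ref{line:init} halves $r$ at most $\Lambda$ times and that $\log_2(r_\eps/r_0)\le\Lambda$. The test itself gives $r_0\le2\Delta/\eps$.

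Let $R_+$ be the sum of $r_t$ over the successful iterations. Each of them lowers $f(x)$ by at least $\eps r_t/4$, so $R_+\le4\Delta/\eps$. Treat an unfinished iteration as unsuccessful. Summing the changes of the radius then gives $0<r_0+R_+-\frac12(R-R_+)$. Therefore $R\le2r_0+3R_+\le16\Delta/\eps=16Nr_\eps$.

It remains to count the iterations $t<T-1$. Call one \emph{small} if $r_t\le r_\eps/40$. At most $40R/r_\eps\le640N$ are not small. A small iteration has $r_t\omega(r_t)\le\eps/40$. If it is unsuccessful, it at least halves $G$ by Lemma~\ref{lem:dichotomy}, and this happens at most $\log_2(G_0/\eps)$ times. In particular, there are $\O(\tilde N)$ unsuccessful iterations.

Let $i_t$ be the least integer $i\ge0$ with $2^ir_t>r_\eps/40$. A small successful iteration lowers $i_t$ by one, and any other successful iteration leaves it at zero. An unsuccessful iteration raises it by at most one. Since $i_0\le\Lambda+1$, there are $\O(\tilde N)$ small successful iterations.
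\end{proof}

Number the rejected trials of this part of the run by $j=1,\dots,n$. Let $z_j$, $a_j$, $\lambda_j$, $\rho_j$, and $k_j$ be the corresponding quantities. Let $B_j$ be the matrix after the $j$th update, with $B_0=O$, and let $z_0\coloneqq\xinit$. In outer iteration $t$, the point $p$ travels at most $2r_t$, and resetting it afterwards moves it by at most $2r_t$. Also, $z_j$ is within $a_j/2$ of the current $p$. Lemma~\ref{lem:steps} therefore gives
\begin{equation}\label{eq:path}
  \sum_{j=1}^na_j\le4R,\qquad\sum_{j=1}^n\norm{z_j-z_{j-1}}\le8R.
\end{equation}
The next two lemmas bound the sum of the $\rho_j$ from below and from above.

\begin{lemma}\label{lem:cubic}
For every $J\subseteq\{1,\dots,n\}$, we have $|J|^3=\O(\tilde N^2/\mu)\sum_{j\in J}\rho_j$.
\end{lemma}
\begin{proof}
Rejection means that $\rho_j>\lambda_j/a_j^2$. By H\"older's inequality,
\[
  |J|=\sum_{j\in J}\Big(\frac{\lambda_j}{a_j^2}\Big)^{1/3}\Big(\frac{a_j}{\sqrt{\lambda_j}}\Big)^{2/3}
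  \le\Big(\sum_{j\in J}\rho_j\Big)^{1/3}\Big(\sum_{j=1}^n\frac{a_j}{\sqrt{\lambda_j}}\Big)^{2/3}.
\]
In outer iteration $t$ we have $\lambda\ge\eps r_t/4$. By Lemma~\ref{lem:steps}, the last sum is at most $8\sum_t\sqrt{r_t/\eps}\le8\sqrt{TR/\eps}$. Lemma~\ref{lem:outer} gives $TR/\eps=\O(\tilde N^2/\mu)$.
\end{proof}

\begin{lemma}\label{lem:residuals}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $n\ge d$, then $\sum_{j=d+1}^n\rho_j\le\kappa^2\mu\,(5n+448\kappa N)$.
\item[(b)] If $\kappa N\le d$, then $\sum_{j=1}^n\rho_j\le7n\,(L_0+144\kappa^2\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We follow the points $z_j$ at resolution $\ell$. Set $c_d\coloneqq z_d$. For $j>d$, set $c_j\coloneqq c_{j-1}$ if $\norm{z_j-c_{j-1}}\le\ell$, and $c_j\coloneqq z_j$ otherwise. By \eqref{eq:concave}, Lemma~\ref{lem:psb} applies to update $j\ge d$ with
\[
  A_j\coloneqq\nabla^2f(c_j),\qquad\delta_j\coloneqq\omega(\ell)(1+a_j/\ell)\ge\omega(\ell+a_j).
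\]
In particular, $\nuc{A_d-B_d}\le2d\delta_d$. Summing \eqref{eq:potential} over $j>d$ gives
\[
  \sum_{j>d}\rho_j\le2d\delta_d+5\sum_{j>d}\delta_j+\sum_{j>d}\nuc{A_j-A_{j-1}}.
\]
By \eqref{eq:path}, the first two terms total at most $\omega(\ell)(5n+20dR/\ell)$. The distance $\norm{c_j-c_{j-1}}$ is either zero or larger than $\ell$, so \eqref{eq:concave} yields
\[
  \nuc{A_j-A_{j-1}}\le d\,\omega(\ell)\norm{c_j-c_{j-1}}/\ell.
\]
The successive values of $c_j$ form a subsequence of $(z_j)$, so these distances sum to at most $8R$. Hence $\sum_{j>d}\rho_j\le\omega(\ell)(5n+28dR/\ell)$. Now use $\omega(\ell)=\kappa^2\mu$ and $dR/\ell=\kappa R/r_\eps\le16\kappa N$.

(b) The hypothesis says that $Nr_\eps\le\ell$. By \eqref{eq:path} and $a_j\le R$, the ball of radius $a_j$ around $z_j$ lies within distance $9R\le144\ell$ of $\xinit$. So Lemma~\ref{lem:psb} applies to every update with $A=O$ and $\delta=L_0+144\,\omega(\ell)$. Sum \eqref{eq:potential} and use $B_0=O$. The exceptional update occurs only if $n\ge d$, so $\sum_j(2k_j+1)\le7n$.
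\end{proof}

\subsection{Oracle complexity}
We can now prove the main result.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asm} holds. For every $\eps>0$, either $\xinit$ is $\eps$-stationary or Algorithm~\ref{alg} produces an $\eps$-stationary point $\bar x$ within
\begin{equation}\label{eq:main}
  \O\Big(\kappa\tilde N+\min\big\{d,\ \tilde N\sqrt{L_0/\mu}\big\}\Big)
\end{equation}
function and gradient evaluations.
\end{theorem}
\begin{proof}
Consider an initial part of the run as in Section~\ref{sec:counts}. If $n\ge2d$, then Lemma~\ref{lem:cubic} with $J=\{d+1,\dots,n\}$ and Lemma~\ref{lem:residuals}(a) give
\[
  n^3=\O\big((\kappa\tilde N)^2(n+\kappa\tilde N)\big),
\]
so $n=\O(\kappa\tilde N)$. In all cases, then, $n=\O(d+\kappa\tilde N)$. If $d\le\kappa N$, this bounds $n$ by \eqref{eq:main}. Otherwise, Lemma~\ref{lem:cubic} with $J=\{1,\dots,n\}$ and Lemma~\ref{lem:residuals}(b) give the further bound $n^2=\O(\tilde N^2(L_0/\mu+\kappa^2))$. Again $n$ is bounded by \eqref{eq:main}.

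By Lemma~\ref{lem:steps} there are at most $2n+T$ trials, and each uses two gradients. The updates of $B$ use $\sum_j(k_j-1)\le2n$ more. Each outer iteration ends with two evaluations. The total is at most $6n+4T+\O(\Lambda)$, which is bounded by \eqref{eq:main} in view of Lemma~\ref{lem:outer}. This holds for every such initial part, including one that ends inside an inner loop. Hence the run reaches $G\le\eps$ within \eqref{eq:main} evaluations.
\end{proof}

The algorithm does not depend on $\omega$, so \eqref{eq:main} holds simultaneously for all moduli that are valid for $f$.

\begin{corollary}\label{cor}
Let $\nu\in(0,1]$ and $M>0$, and suppose that $\op{\nabla^2f(x)-\nabla^2f(y)}\le M\norm{x-y}^\nu$ for all $x,y$. Let $\eps$ be small enough that $\Lambda\le N$ for $\omega(h)=Mh^\nu$. Then the complexity of Algorithm~\ref{alg} is
\begin{equation}\label{eq:holder1}
  \O\Big(d+d^{\frac\nu{2+\nu}}M^{\frac1{1+\nu}}\Delta\,\eps^{-\frac{2+\nu}{1+\nu}}\Big).
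\end{equation}
If in addition $\nabla f$ is $L$-Lipschitz and $M\eps^\nu\le L^{1+\nu}$, then the complexity is also
\begin{equation}\label{eq:holder2}
  \O\Big(L^{\frac12}M^{\frac1{2+2\nu}}\Delta\,\eps^{-\frac{4+3\nu}{2+2\nu}}\Big).
\end{equation}
\end{corollary}
\begin{proof}
For $\omega(h)=Mh^\nu$ we have $r_\eps=(\eps/M)^{1/(1+\nu)}$, $\mu=(M\eps^\nu)^{1/(1+\nu)}$, and $\kappa=d^{\nu/(2+\nu)}$. This gives \eqref{eq:holder1}. Under the additional hypotheses, $\mu\le L$ and $L_0\le L$. The modulus $\min\{Mh^\nu,2L\}$ is then valid, has the same $r_\eps$ and $\mu$, and has $\kappa^2\le2L/\mu$. So \eqref{eq:main} is $\O(N\sqrt{L/\mu})$, which is \eqref{eq:holder2}.
\end{proof}

The condition $\Lambda\le N$ does not involve $d$. It holds for all small $\eps$, since $\Lambda$ grows logarithmically in $1/\eps$ and $N$ polynomially. The case $\nu=1$ is \eqref{eq:lip}. The geometric mean of its two $\eps$-dependent terms is $d^{1/6}L^{1/4}M^{3/8}\Delta\eps^{-13/8}$. Their minimum is thus smaller, by a factor of at least $d^{1/12}$, than the bound $(dL)^{1/4}M^{3/8}\Delta\eps^{-13/8}$ that \cite{marumo} obtains with all constants known.

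\section{A matching lower bound}
A deterministic first-order method chooses each query from the values and gradients seen so far, and we count its output as a query. It may know $\omega$, $\eps$, $\Delta$, and $L$. In this section $\Delta$ denotes an upper bound on the initial gap. We keep the notation \eqref{eq:scales} and \eqref{eq:N}; all other symbols are local.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\omega$ be as in Assumption~\ref{asm}, and suppose that $L\ge\omega(\ell)$ and $C\le N\le2^{\sqrt d/4}$. For every deterministic first-order method, there is a function $f\in C^\infty(\R^d)$ that satisfies Assumption~\ref{asm}, has an $L$-Lipschitz gradient, and has initial gap at most $\Delta$, on which the method needs
\[
  \Omega\Big(\kappa N+\min\big\{d,\ N\sqrt{L/\mu}\big\}\Big)
\]
queries to find an $\eps$-stationary point.
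\end{theorem}

Since $L_0\le L$ on this class, the bound matches \eqref{eq:main} up to an absolute constant whenever $\Lambda=\O(N)$. For example, take $\omega(h)=\min\{Mh^\nu,L\}$ with $M\eps^\nu\le L^{1+\nu}$. Then $\kappa=\min\{d^{\nu/(2+\nu)},\sqrt{L/\mu}\}$, and the minimum of \eqref{eq:holder1} and \eqref{eq:holder2} is optimal.

We first build a chain that forces $mK$ queries at the price of a gap $\O(m)$. We then make the method traverse many such chains in the same coordinates. Fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. For a smooth function $g$, let $[g]_j$ be the supremum of the operator norm of its $j$th derivative.

\subsection{A single chain}
Let $m,K\ge1$ be integers. Let $S$ be $18K^2$ times the Laplacian of the path on $3K$ vertices. Its eigenvalues are $72K^2\sin^2(j\pi/(6K))$ for $0\le j<3K$, so the nonzero ones lie in $[8,72K^2]$. Let $\mathbf b$ and $\mathbf a$ be the indicator vectors of the first $K$ and the last $K$ vertices, scaled to unit length. The matrix $(I+S)^{-1}$ is within $1/9$ of the projector onto the constant vectors. Hence
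\begin{equation}\label{eq:transfer}
  \ip{\mathbf a}{(I+S)^{-1}\mathbf b}\ge\tfrac13-\tfrac19=\tfrac29,\qquad\ip{\mathbf a}{(I+S)^{-1}\mathbf a}\ge\tfrac29.
\end{equation}
Let $\phi(t)\coloneqq\sigma(t-1)$. Let $\psi(t)$ be a fixed multiple of $\sigma((t+20)/40)$ with $\psi'\ge18$ on $[-19,19]$. Given $U\in\R^{7mK\times6mK}$ with orthonormal columns, write $U^\top x=(z_1,\dots,z_{2m})$ with $z_i\in\R^{3K}$, and define
\begin{gather*}
  E(x)\coloneqq\sum_{i=1}^{2m}\ip{Sz_i}{z_i},\qquad
  c(x)\coloneqq\frac1m\sum_{i=m+1}^{2m}\phi(\ip{\mathbf a}{z_i}),\\
  V(x)\coloneqq\psi(\ip{\mathbf b}{z_1})+\sum_{i=2}^{2m}\phi(\ip{\mathbf a}{z_{i-1}})\,\psi(\ip{\mathbf b}{z_i}).
\end{gather*}
The function $c$ takes values in $[0,1]$ and signals that the chain has been traversed. The summands of $V$ depend on mutually orthogonal directions, and so do those of $c$. Thus
\begin{equation}\label{eq:Vbounds}
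  [g]_0=\O(m),\quad[g]_1=\O(\sqrt m),\quad[g]_2+[g]_3=\O(1)\qquad\text{for }g\in\{V,\,mc\}.
\end{equation}

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{enumerate}
\item[(a)] For every deterministic method that receives the values and gradients of $E$ and $V$, there is a matrix $U$ for which $c$ vanishes near each of the first $mK$ queries.
\item[(b)] Let $\xi\ge0$. If the gradient of $\frac12\norm x^2+\frac12E-V-\xi c$ at $x$ has norm less than $1$, then $c(x)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $t=(i-1)K+j+1$ with $1\le i\le m$ and $0\le j<K$. Put $n_t\coloneqq3K(i-1)+K+j$, which is strictly increasing in $t$, and put $n_{mK+1}\coloneqq6mK$. Suppose that $U^\top x$ is supported on its first $n_t$ entries. Then $\ip{\mathbf a}{z_{i'}}=0$ for all $i'\ge i$, so $c$ and the summands of $V$ with index above $i$ vanish near $x$. As $S$ is tridiagonal, the values and gradients of $E$ and $V$ at $x$ depend only on $x$ and the first $n_t+1$ columns of $U$.

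Fix the first $n_1$ columns arbitrarily. When query $t$ arrives, choose columns $n_t+1,\dots,n_{t+1}$ orthogonal to the earlier columns and to queries $1,\dots,t$. There is room for this in dimension $7mK$. Query $t$ then has the support property above, and later choices do not affect its answer.

(b) Projecting the gradient onto block $i$ gives $(I+S)z_i=\tau_i\mathbf b+\tau_i'\mathbf a+e_i$ with $\tau_i,\tau_i'\ge0$ and $\norm{e_i}<1$. Suppose that $i=1$ or $\phi(\ip{\mathbf a}{z_{i-1}})=1$, so that $\tau_i=\psi'(\ip{\mathbf b}{z_i})$. If $\tau_i+\tau_i'<18$, then $\norm{z_i}<19$ and hence $\tau_i\ge18$, a contradiction. So $\tau_i+\tau_i'\ge18$, and \eqref{eq:transfer} gives $\ip{\mathbf a}{z_i}\ge4-1$. Thus $\phi(\ip{\mathbf a}{z_i})=1$, and induction on $i$ finishes the proof.
\end{proof}

\subsection{Reusing the coordinates}
Now assume that $m\ge K^2$. Fix an integer $p\ge0$, and put $q\coloneqq\lfloor\log_2(mK2^p)\rfloor+1$. For $k=0,\dots,2p$ we construct a fixed function $f_k$ and a family $\mathcal H_k$ of pairs $(g,c)$, all defined on $\R^{7mK+kq}$, with $0\le c\le1$. We use four profiles:
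\[
  \alpha(\varrho)=\sigma(\varrho-2),\quad
  \beta(\varrho)=1-\sigma(\varrho-1),\quad
  \gamma(\varrho)=1-\sigma\Big(\frac{\varrho-2}{60}\Big),\quad
  \zeta(\varrho)=\sigma\Big(\frac{2\varrho-1}8\Big)-1.
\]
Choose an absolute constant $C_0$ such that $C_0\zeta'\ge1$ on $[1,3]$ and $-C_0\gamma'\ge1$ on $[3,61]$. Set $s_k\coloneqq2^{k/3}m$ and $\lambda_k\coloneqq C_0s_k$.

\paragraph{Level $0$.}
By \eqref{eq:Vbounds}, there is an absolute constant $C_1$ with $[V+\xi c]_1\le C_1\sqrt m$ for $0\le\xi\le\lambda_1$. Let $\theta(x)\coloneqq1-\sigma\big(\frac{\norm x}{(C_1+2)m}-1\big)$ and $\Delta_0\coloneqq C_2m$, where $C_2$ is a sufficiently large absolute constant. Define
\[
  f_0(x)\coloneqq\tfrac12\norm x^2+36K^2(1-\theta(x))\norm x^2,\qquad g\coloneqq\tfrac12\theta E-V-\tfrac12\Delta_0.
\]
The family $\mathcal H_0$ consists of the pairs $(g,c)$ obtained as $U$ varies.

\paragraph{Level $k\ge1$.}
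Let $x$ denote the variables of level $k-1$, and add a variable $y\in\R^q$. Set
\[
  f_k(x,y)\coloneqq f_{k-1}(x)+h_k(y),\qquad h_k(y)\coloneqq3s_k\int_0^{\norm y/s_k}\sigma(t-40)\,\mathrm dt.
\]
Let $\mathcal K$ be a maximal subset of $\{u\in\R^q:\norm u\le20\}$ with pairwise distances larger than $10$. The closed balls of radius $10$ around its points cover that set, so $|\mathcal K|\ge2^q$.

A member of $\mathcal H_k$ is specified by a point $u\in\mathcal K$, a pair $(g,c)\in\mathcal H_{k-1}$, and a second pair $(\tilde g,\tilde c)$. For even $k$, the second pair ranges over $\mathcal H_{k-1}$, and we put $\tilde\Delta\coloneqq\Delta_{k-1}$. For odd $k$, it is the constant pair $(0,1)$, and we put $\tilde\Delta\coloneqq0$. With the profiles evaluated at $\varrho=\norm{y/s_k-u}$, the member is
\begin{equation}\label{eq:join}
  \hat g\coloneqq\alpha\cdot\big(g+\Delta_{k-1}+\lambda_k(1-\gamma c)\big)+\beta\tilde g+\lambda_k\zeta-\Delta_{k-1}-\lambda_k,
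  \qquad\hat c\coloneqq\beta\tilde c.
\end{equation}
Finally, set $\Delta_k\coloneqq\Delta_{k-1}+\tilde\Delta+2\lambda_k$. Then
\begin{equation}\label{eq:gap}
  2^{-\lfloor k/2\rfloor}\Delta_k=\Delta_0+2\sum_{i=1}^k2^{-\lfloor i/2\rfloor}\lambda_i=\O(m).
\end{equation}

In words, solving $g$ switches on a force that pulls $y$ to the hidden point $s_ku$, where $\tilde g$ takes the place of $g$. Even levels double the work. Odd levels replace the signal $c$ by one that varies more slowly, which keeps the derivatives bounded.

\begin{lemma}\label{lem:hide}
Let $T_k\coloneqq2^{\lfloor k/2\rfloor}mK$. For every deterministic method with first-order access to $g$, there is a pair $(g,c)\in\mathcal H_k$ for which $c$ vanishes near each of the first $T_k$ queries.
\end{lemma}
\begin{proof}
For $k=0$, this follows from Lemma~\ref{lem:chain}(a). Let $k\ge1$. Run the given method on the function $(x,y)\mapsto g(x)$. This defines a method for level $k-1$, and we choose $(g,c)$ against it by induction.

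Each of the first $T_{k-1}$ queries has $\varrho\le5$ for at most one $u\in\mathcal K$, and $|\mathcal K|>T_{k-1}$. So we can choose $u$ such that all of them have $\varrho>5$. Near these queries, $\hat g=g$ and $\hat c=0$, whatever the second pair is. Hence the method makes the same first $T_{k-1}$ queries on $\hat g$ and receives the same answers. This settles the case of odd $k$.

Let $k$ be even. With $g$, $c$, and $u$ fixed, a query to $\hat g$ can be answered by one query to $\tilde g$. The rest of the run is thus another method for level $k-1$. Choose $(\tilde g,\tilde c)$ against it. Then $\hat c=\beta\tilde c$ also vanishes near the next $T_{k-1}$ queries.
\end{proof}

\begin{lemma}\label{lem:stat}
Let $(g,c)\in\mathcal H_k$, $\eta\in[0,1]$, and $\xi\ge0$, with $\xi\le\lambda_1$ if $k=0$. Suppose that the gradient of $f_k+\eta(g-\xi c)$ has norm less than $1$ at some point. At that point, $-\Delta_k\le g\le0$. If $\eta=1$, then also $c=1$.
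\end{lemma}
\begin{proof}
Let $k=0$, and put $\Psi\coloneqq f_0+\frac\eta2\theta E$. Since $\ip{\nabla\theta}x\le0$ and $0\le E\le72K^2\norm x^2$, we have
\[
  \ip{\nabla\Psi}x=\norm x^2+72K^2(1-\theta)\norm x^2+\eta\theta E-\ip{\nabla\theta}x\big(36K^2\norm x^2-\tfrac\eta2E\big)\ge\norm x^2.
\]
Hence $\norm x\le\norm{\nabla\Psi}\le1+C_1\sqrt m$, and $\theta=1$ near $x$. For $\eta=1$, Lemma~\ref{lem:chain}(b) now gives $c=1$. For general $\eta$, write $E(x)=\ip{\mathbf Sx}x$ with $O\preceq\mathbf S\preceq72K^2I$. Then $(I+\eta\mathbf S)x=\eta\nabla(V+\xi c)+e$ with $\norm e<1$. Because $\eta\sqrt t/(1+\eta t)\le1$ for $t\ge0$, it follows that
\[
  \sqrt{E(x)}=\norm{\mathbf S^{1/2}x}\le C_1\sqrt m+9K=\O(\sqrt m).
\]
So $|\frac12E-V|\le\frac12\Delta_0$ if $C_2$ is large enough, which means that $-\Delta_0\le g\le0$.

Let $k\ge1$, and consider the pair \eqref{eq:join}. We first examine the gradient with respect to $x$.
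\begin{itemize}
\item If $\varrho\ge2$, then $\beta=\beta'=0$, and this gradient is $\nabla f_{k-1}+\eta\alpha(\nabla g-\lambda_k\gamma\nabla c)$. By induction, $-\Delta_{k-1}\le g\le0$, and $c=1$ if $\eta\alpha=1$.
\item If $\varrho<2$, then $\alpha=\alpha'=0$, and this gradient is $\nabla f_{k-1}+\eta\beta(\nabla\tilde g-\xi\nabla\tilde c)$. Thus $-\tilde\Delta\le\tilde g\le0$, and $\tilde c=1$ if $\eta\beta=1$. This is trivial for odd $k$. For even $k$ it holds by induction, since $k-1\ge1$ permits any $\xi\ge0$.
\end{itemize}
In both cases, \eqref{eq:join} gives $-\Delta_k\le\hat g\le0$.

Now let $\eta=1$, and suppose that $\varrho\ge1$. Let $\mathbf n$ be the unit vector along $y-s_ku$. The derivative of $f_k+\hat g-\xi\hat c$ in the direction $(0,\mathbf n)$ is
\[
  \ip{\nabla h_k}{\mathbf n}+\frac{\alpha'}{s_k}\big(g+\Delta_{k-1}+\lambda_k(1-\gamma c)\big)+\frac{\beta'}{s_k}(\tilde g-\xi\tilde c)+C_0\zeta'+C_0\alpha c\,(-\gamma').
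\]
The last four terms are nonnegative by the two cases above. So is the first: $\nabla h_k\ne0$ requires $\norm y>40s_k$, and then
\[
  \frac{\ip y{\mathbf n}}{\norm y}\ge\frac{\norm y-20s_k}{\norm y+20s_k}\ge\frac13.
\]
Moreover, one of the terms is at least $1$. For $\varrho\in[1,3]$, it is the fourth. For $\varrho\in[3,61]$, it is the fifth, because $\alpha=c=1$. For $\varrho\ge61$, it is the first, because $\norm y\ge41s_k$. This contradicts the hypothesis. Hence $\varrho<1$, so $\beta=\tilde c=1$ and $\hat c=1$.
\end{proof}

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_3\ge7$ such that, for every $(g,c)\in\mathcal H_{2p}$, the function $F=f_{2p}+g$ satisfies $F(0)-\inf F\le C_3m2^p$, $[F]_2\le C_3K^2$, and
\begin{equation}\label{eq:modF}
  \op{\nabla^2F(x)-\nabla^2F(x')}\le C_3\big(\min\{1,h\}+K^2\min\{1,h/m\}\big),\qquad h=\norm{x-x'}.
\end{equation}
For arbitrary $m,K\ge1$, the function $F=\frac12\norm x^2+\frac12E-V$ satisfies the same bounds with $p=0$ and without the second term in \eqref{eq:modF}.
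\end{lemma}
The proof applies the product rule level by level; see Appendix~\ref{app:smooth}.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $A\coloneqq4C_3$ and $N'\coloneqq N/(2AC_3)$. By taking $C$ large, we may assume that $N'$ and $d$ exceed any fixed absolute constant. For a function $F$ from Lemma~\ref{lem:smooth}, padded with dummy variables up to dimension $d$, define
\[
  f(x)\coloneqq2A\eps r_\eps\,F\Big(\frac{x-\xinit}{Ar_\eps}\Big).
\]
An $\eps$-stationary point of $f$ corresponds to a point with $\norm{\nabla F}\le\frac12$. The initial gap of $f$ is at most $\Delta$ if $m2^p\le N'$. Moreover, $[f]_2\le\mu K^2/2$, and $\nabla^2f$ has modulus of continuity at most
\begin{equation}\label{eq:modf}
  \frac\mu2\min\Big\{1,\frac h{r_\eps}\Big\}+\frac{\mu K^2}2\min\Big\{1,\frac h{Amr_\eps}\Big\}.
\end{equation}
By \eqref{eq:concave} and monotonicity, the first term is at most $\omega(h)/2$.

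\emph{Case $\kappa N'\ge d$.} Take $K\coloneqq\lceil\kappa/12\rceil$ and $m\coloneqq\lfloor d/(14\kappa)\rfloor$, and let $p\ge0$ be the largest integer with $m2^p\le N'$. Since $\kappa^3\le d$, we have $m\ge d/(28\kappa)\ge\kappa^2/28$. Either $K=1$ or $K\le\kappa/6$, so $K^2\le m$ and $K\le\kappa$.

The construction fits in $\R^d$. Indeed, $7mK\le d/2$. Also $p\le\sqrt d/4$ and $q\le p+\log_2d\le\sqrt d$, so $2pq\le d/2$.

We have $\mu K^2\le\omega(\ell)\le L$ and $Amr_\eps\ge\ell$. So the second term of \eqref{eq:modf} is also at most $\omega(h)/2$, and every $F=f_{2p}+g$ yields an admissible $f$. By Lemma~\ref{lem:hide}, and Lemma~\ref{lem:stat} with $\eta=1$ and $\xi=0$, we can choose $g$ so that none of the first $mK2^p\ge\kappa N'/24$ queries is $\eps$-stationary. As $\kappa N'\ge d$, this is the claimed bound.

\emph{Case $\kappa N'<d$.} Take $K\coloneqq\lfloor\min\{\sqrt{L/\mu},d/7\}\rfloor$, $m\coloneqq\lfloor\min\{N',d/(7K)\}\rfloor$, and $F=\frac12\norm x^2+\frac12E-V$. Then $m,K\ge1$, $7mK\le d$, and the second term of \eqref{eq:modf} is absent. So $f$ is admissible. By Lemma~\ref{lem:chain}, we can choose $U$ so that none of the first
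\[
  mK\ge\tfrac14\min\big\{N'\sqrt{L/\mu},\ d/7\big\}
\]
queries is $\eps$-stationary. This number is also $\Omega(\kappa N)$, since $\kappa\le\sqrt{L/\mu}$ and $\kappa N'<d$. \qed

\section{Discussion}
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the deterministic first-order complexity for every concave modulus through the two equations \eqref{eq:scales}. They also show that ignorance of the problem is almost free. Not knowing $\omega$, $L$, $\Delta$, or $\eps$ costs an absolute constant factor and the logarithmic term $\Lambda$ added to $N$.

The lower bound has two limitations. It concerns deterministic methods, whereas randomized lower bounds are available for Lipschitz Hessians \cite{wu,zhang}. It also requires $d\ge16\log_2^2N$, so it does not describe a fixed dimension as $\eps\to0$. The upper bound holds in every dimension.

Our results count oracle calls only. Algorithm~\ref{alg} stores a $d\times d$ matrix and solves one trust-region subproblem per trial. We have not optimized its numerical constants or tested it experimentally.

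\appendix
\section{Deferred proofs}
\subsection{Proof of Lemma~\ref{lem:accept}}\label{app:accept}
Let $g\coloneqq\frac a\lambda\nabla f(w)$. Since $w-z=\frac a2(s-v)$, we have $\nabla m(s)+e=\nabla f(w)+\frac\lambda a(s-v)$, and acceptance means that $\norm e\le\frac\lambda{2a}\norm{s-v}$. Together with \eqref{eq:inexact}, this gives
\[
  g=v-s-\frac{a\theta}\lambda s+\xi\qquad\text{for some $\xi$ with }\norm\xi\le\norm{s-v}.
\]
We have $\theta\ip s{s-v^+}\ge0$, because $\theta>0$ forces $\norm s=1\ge\norm{v^+}$. Hence
\[
  \ip g{s-v^+}\le\ip{v-s}{s-v^+}+\tfrac12\norm{s-v}^2+\tfrac12\norm{s-v^+}^2=\tfrac12\norm{v-v^+}^2.
\]
The optimality condition for $v^+=\Pi(v-g)$ yields
\[
  \ip g{v^+-u}\le\ip{v-v^+}{v^+-u}=\tfrac12\big(\norm{v-u}^2-\norm{v^+-u}^2-\norm{v-v^+}^2\big).
\]
Add the two inequalities and multiply by $\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
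The last assertion follows from \eqref{eq:Vbounds}, since $\frac12\norm x^2+\frac12E$ is a nonnegative quadratic form whose Hessian has norm $\O(K^2)$.

For the main assertion, we split each $g$ as $g^{\mathrm q}+g^{\mathrm b}$. At level $0$, put $g^{\mathrm q}\coloneqq\frac12\theta E$. For the constant pair, both parts are zero. For \eqref{eq:join}, put
\[
  \hat g^{\mathrm q}\coloneqq\alpha g^{\mathrm q}+\beta\tilde g^{\mathrm q},\qquad
  \hat g^{\mathrm b}\coloneqq\alpha g^{\mathrm b}+\beta\tilde g^{\mathrm b}+Z,
\]
where $Z\coloneqq\alpha\cdot(\Delta_{k-1}+\lambda_k(1-\gamma c))+\lambda_k\zeta-\Delta_{k-1}-\lambda_k$. For $0\le j\le3$, let $X_j^k$, $Y_j^k$, and $Z_j^k$ be the suprema over $\mathcal H_k$ of $[g^{\mathrm q}]_j$, $[g^{\mathrm b}]_j$, and $[Z]_j$.

The four profiles are constant for $\varrho\le\frac12$. As functions of $y$, they therefore have $j$th derivatives of norm $\O(s_k^{-j})$, uniformly in $q$. At every point, one of $\alpha$ and $\beta$ vanishes with all its derivatives, and the other lies in $[0,1]$. The product rule gives
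\begin{equation}\label{eq:rec}
  X_j^k\le X_j^{k-1}+\O\Big(\sum_{i<j}s_k^{i-j}X_i^{k-1}\Big),\qquad
  Y_j^k\le Y_j^{k-1}+\O\Big(\sum_{i<j}s_k^{i-j}Y_i^{k-1}\Big)+Z_j^k.
\end{equation}

The cutoff $\theta$ is supported in a ball of radius $\O(m)$ and has $[\theta]_j=\O(m^{-j})$. So $X_j^0=\O(K^2m^{2-j})$, and likewise $[f_0]_j=\O(K^2m^{2-j})$ for $j=2,3$. By \eqref{eq:rec}, the quantity $\max_jm^jX_j^k$ grows by a factor of at most $1+\O(2^{-k/3})$ at level $k$. The product of these factors is bounded, so $X_j^k=\O(K^2m^{2-j})$ for all $k$.

Next let $\delta_k\coloneqq2^{-k/3}m^{-1/2}$, so that $1/s_k\le\delta_k\le1$. The functions $\alpha$, $\gamma$, $\zeta$, and $c$ in $Z$ are bounded by $1$ in absolute value. Their first derivatives are $\O(\delta_k)$, and their second and third derivatives are $\O(\delta_k^2)$. For $c$, this follows from \eqref{eq:Vbounds} when $k=1$. When $k\ge2$, it holds because $c$ is a product of at most two profiles $\beta$, at scales $s_{k-1}$ and $s_{k-2}$. Using \eqref{eq:gap}, we obtain
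\[
  Z_0^k=\O(m2^{k/2}),\qquad Z_1^k=\O(\sqrt m\,2^{k/6}),\qquad Z_2^k+Z_3^k=\O(2^{-k/6}).
\]
Now apply \eqref{eq:rec} for $j=0,1,2,3$ in this order, starting from \eqref{eq:Vbounds}. First $Y_0^k=\O(m2^{k/2})$, and then $Y_1^k=\O(\sqrt m\,2^{k/6})$. The increment of $Y_2^k$ at level $k$ is then $\O(2^{-k/6})$, so $Y_2^k=\O(1)$. The same now holds for $Y_3^k$.

Finally, write $F=(f_0+g^{\mathrm q})+(g^{\mathrm b}+\sum_kh_k)$. The first part has second derivative $\O(K^2)$ and third derivative $\O(K^2/m)$. Both of these derivatives are $\O(1)$ for the second part, since $[h_k]_2+[h_k]_3=\O(1/s_k)$. This proves \eqref{eq:modF} and the bound on $[F]_2$. The functions $f_{2p}$ and $g^{\mathrm q}$ are nonnegative and vanish at the origin, so $F(0)-\inf F\le2Y_0^{2p}=\O(m2^p)$. \qed

\end{document}
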